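# Non-uniform Sampling Can Slow Down SVRG++

Claude

*Autonomous unpublished manuscript*

## Abstract

SVRG++NUS is the variant of SVRG++ that samples the $n$ components of a convex finite sum in proportion to their smoothness constants. Its guarantee depends on the average smoothness $\bar L$ instead of the maximum $L$. We examine how far this guarantee can be improved, and whether it makes SVRG++NUS the faster method.

First, at the recommended step size both terms of the guarantee are tight. With the initial epoch length $n/4$ used in the original experiments, the worst-case cost of accuracy $\varepsilon$ is $\Omega(n/\varepsilon)$. Second, for every small $\varepsilon$ there is a convex problem that uniform SVRG++ solves exactly with $O(n)$ gradients, while SVRG++NUS needs $\Omega(1/(\varepsilon\log(1/\varepsilon)))$ gradients with probability at least $1/5$. This holds for every step size up to $2/\bar L$ and every initial epoch length. Third, for convex quadratic components with a strongly convex average and step size $\alpha/\bar L$, $\alpha<1$, the worst-case asymptotic contraction per epoch is exactly $\alpha/(2-\alpha)$. It is approached by Lasso problems on which uniform sampling has an arbitrarily small contraction factor. In all three examples $L/\bar L$ can be arbitrarily large.

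## 1 Introduction

We consider the minimization over $\mathbb R^d$ of

$$F(x)=f(x)+\Psi(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where each $f_i$ is convex and $L_i$-smooth and $\Psi$ is convex. Our examples are of two kinds familiar from empirical risk minimization:

- smoothed hinge losses with a separable, piecewise linear $\Psi$;
- the Lasso, with $f_i(x)=\frac12(\langle w_i,x\rangle-y_i)^2$ and $\Psi(x)=\sigma\|x\|_1$.

Let $x^*$ be a minimizer and $\mathcal E(x)=F(x)-F(x^*)$. We call $x$ $\varepsilon$-optimal if $\mathcal E(x)\le\varepsilon$. Put $L=\max_iL_i$, $\bar L=\frac1n\sum_iL_i$ and $\tau=L/\bar L$.

SVRG (Johnson and Zhang, 2013) corrects stochastic gradients with a full gradient computed at a snapshot. Xiao and Zhang (2014) added proximal steps and sampling proportional to $L_i$. Allen-Zhu and Yuan (2016) removed the need for strong convexity by doubling the epochs, obtaining SVRG++. Kern and György (2016) combined the two into SVRG++NUS. For step size $1/(7\bar L)$, initial point $x^\phi$ and initial epoch length $m_0$, their guarantee after $S$ epochs is

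$$\mathbb E\,\mathcal E(\tilde x^S)=O\left(\frac{\Delta}{2^S}+\frac{\bar L\Theta}{2^Sm_0}\right)\quad\text{if }\ \mathcal E(x^\phi)\le\Delta,\ \ \|x^\phi-x^*\|^2\le\Theta.\tag{2}$$

On the basis of (2) and of experiments with $m_0=n/4$, they recommend SVRG++NUS when $\tau$ is large.

Known lower bounds for finite sums concern whole classes of algorithms (Woodworth and Srebro, 2016; Arjevani, 2017). They do not decide whether the first term of (2) is needed, and they do not compare two sampling rules on one problem. For plain SGD, Needell et al. (2014) observed that sampling by $L_i$ can increase the noise at the optimum, but variance reduction is designed to remove that noise. Under strong convexity, with step size $\alpha/\bar L$, the contraction factor of Xiao and Zhang (2014) tends to $4\alpha/(1-4\alpha)$ for long epochs. Further upper bounds for SVRG are due to Hu et al. (2018), Hannah et al. (2018) and Sebbouh et al. (2019).

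In this paper we show that (2) is tight, and that non-uniform sampling can push SVRG++ almost to this worst case on a problem that is easy for uniform sampling. We also find the exact worst-case asymptotic rate for strongly convex regularized least squares, and give a similar separation there.

Several ingredients are known. A random walk on a gentle slope is a common device in lower bounds for stochastic methods (see, e.g., Ou and Wang, 2026). Our Lasso example uses the fact that averaging does not remove the bias of a nonlinear constant-step recursion (Dieuleveut et al., 2020). Using other iterates as comparison points is familiar from Shamir and Zhang (2013).

## 2 Lower bounds for SVRG++ with non-uniform sampling (SVRG++NUS)

Both methods are instances of Algorithm 1. SVRG++NUS takes $p_i=L_i/(n\bar L)$, and SVRG++ takes $p_i=1/n$. The first $S$ epochs cost between $m_S$ and $Sn+4m_S$ component gradients. In all our examples, $L_i$ is the smallest valid smoothness constant of $f_i$.

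> **Algorithm 1** $(x^\phi,m_0,\eta,\boldsymbol p)$
>
> Set $\tilde x^0=x_0^1=x^\phi$. For $s=1,2,\dots$, with $m_s=2^sm_0$:
>
> 1. For $t=0,\dots,m_s-1$, draw $i\sim\boldsymbol p$ and set
> $$\xi_t^s=\frac{\nabla f_i(x_t^s)-\nabla f_i(\tilde x^{s-1})}{np_i}+\nabla f(\tilde x^{s-1}),\qquad x_{t+1}^s=\operatorname{prox}_{\eta\Psi}(x_t^s-\eta\xi_t^s).$$
> 2. Output the snapshot $\tilde x^s=\frac1{m_s}\sum_{t=1}^{m_s}x_t^s$ and set $x_0^{s+1}=x_{m_s}^s$.

**Theorem 1.** *There is a universal $c>0$ with the following property. Let $\tau\ge2$ and $m_0,S\ge1$ be integers, let $n$ be a multiple of $2\tau$, and let $\bar L,\Theta,\Delta>0$ with $\Delta\le\bar L\Theta$. There is a one-dimensional problem with these values of $n,\tau,\bar L$, and a point $x^\phi$ as in (2), such that SVRG++NUS with $\eta=1/(7\bar L)$ satisfies, with probability at least $0.9$,*

$$\min_{1\le s\le S}\mathcal E(\tilde x^s)\ge c\min\left\{\Delta,\ \frac{\Delta}{2^S}+\frac{\bar L\Theta}{2^Sm_0}\right\}.$$

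For small $\varepsilon$, the worst-case cost is therefore $\Omega((m_0\Delta+\bar L\Theta)/\varepsilon)$. With $m_0=n/4$ and $\Delta=\bar L\Theta$, this is $\Omega(n\bar L\Theta/\varepsilon)$, the cost of full gradient descent. The complexity $O(n\log(\Delta/\varepsilon)+\bar L\Theta/\varepsilon)$, which Kern and György derive for $m_0=\bar L\Theta/\Delta$, does not extend to their experimental setting.

Theorem 1 might suggest that only the tuning is at fault. On the next problem, no tuning makes non-uniform sampling competitive.

**Theorem 2.** *Let $\tau\ge2$ be an integer, $n$ a multiple of $2\tau$, $0<\varepsilon<1/4$ and $J=\lceil\log_4(1/\varepsilon)\rceil$. There is a problem in $\mathbb R^{J+1}$ with these values of $n$ and $\tau$, and with $\bar L$, $\|x^\phi-x^*\|$ and $\mathcal E(x^\phi)$ bounded by universal constants, such that:*

1. *SVRG++ with $\eta=1/(7L)$ and any $m_0\ge420\tau$ always gives $\tilde x^2=x^*$.*
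2. *For every $\eta\in(0,2/\bar L]$ and every $m_0\ge1$, with probability at least $1/5$, SVRG++NUS outputs no $\varepsilon$-optimal snapshot within its first $10^{-5}/(J\varepsilon)$ steps.*

Uniform sampling with $m_0=420\tau$ thus costs $O(n)$. By (2), SVRG++NUS with $m_0=1$ needs $O(1/\varepsilon)$ steps on such a problem, so part 2 is optimal up to the factor $J$.

These two examples depend on the target accuracy. We next consider a fixed, strongly convex problem as $\varepsilon\to0$.

**Theorem 3.** *Suppose every $f_i$ is a convex quadratic, $f$ is strongly convex, and $\eta=\alpha/\bar L$ with $0<\alpha<1$. For every convex $\Psi$, every $m_0$ and every $x^\phi$, SVRG++NUS satisfies*

$$\limsup_{s\to\infty}\big(\mathbb E\,\mathcal E(\tilde x^s)\big)^{1/s}\le\frac{\alpha}{2-\alpha}.$$

**Theorem 4.** *Let $\alpha,\omega\in(0,1)$, $0<\rho<\alpha/(2-\alpha)$ and $k\in\mathbb N$. There is a Lasso problem with strongly convex $f$ and $\tau\ge k$ with the following property. For every sufficiently large $m_0$ there is an $x^\phi\ne x^*$ for which each of these events has probability at least $0.9$:*

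1. *SVRG++NUS with $\eta=\alpha/\bar L$ has $\mathcal E(\tilde x^s)\ge\frac14\rho^s\mathcal E(x^\phi)$ for all $s$.*
2. *SVRG++ with $\eta=1/(7L)$ has $\mathcal E(\tilde x^s)\le\omega^s\mathcal E(x^\phi)$ for all $s$.*

Repeating all data points equally often changes neither method, so Theorem 4 includes the choice $m_0=n/4$.

At the recommended $\alpha=1/7$, the worst-case factor is exactly $1/13$. The worst-case exponent of $1/\varepsilon$ in the cost of SVRG++NUS on a fixed strongly convex Lasso is therefore $1/\log_213\approx0.27$. On problems approaching this exponent, uniform sampling can have an exponent arbitrarily close to zero. Theorem 4 also limits the step size: (2) is false for every $\alpha\in(2/3,1)$, because we may then take $\rho>1/2$.

## 3 Examples and proofs

### 3.1 Smoothed hinge losses: proof of Theorem 1

Let $\ell_i=2\tau-1$ for $n/(2\tau)$ *heavy* indices and $\ell_i=1$ for the remaining *light* ones. Define $\varphi_i$ by

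$$\varphi_i(0)=0,\qquad\varphi_i'(r)=\min\{1,\max\{0,\ell_ir\}\}.$$

The mean of the $\ell_i$ is $1+\nu$, where $\nu=1-1/\tau\in[1/2,1)$. If $p_i\propto\ell_i$, each group is sampled with probability $1/2$. The importance weight at step $t$ is then

$$1/(np_i)=1+\nu\chi_t,\tag{3}$$

where the $\chi_t$ are independent uniform signs.

By rescaling $x$ and $F$, assume $\bar L=1+\nu$ and $\Delta=2$. Then $\Theta\ge1$ and $1/14\le\eta\le1/10$. Take $f_i=\varphi_i$ and $\Psi(x)=\sigma|x|$, so that $x^*=0$. When the iterate and the snapshot are both negative, $\xi_t^s=0$ and a step moves right by at most $\eta\sigma$. The first $S$ epochs have fewer than $2m_S$ steps.

*The second term.* Take $x^\phi=-\sqrt\Theta$ and $\sigma=\min\{2/\sqrt\Theta,\sqrt\Theta/(4\eta m_S)\}$. All iterates are at most $-\sqrt\Theta/2$, so

$$\min_{s\le S}\mathcal E(\tilde x^s)\ge\min\{1,\Theta/(8\eta m_S)\}.\tag{4}$$

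*The first term.* Let $W_t=\sum_{j<t}\chi_j$ and $D_t=\max_{j\le t}W_j-W_t$. By Donsker's theorem, $m^{-1/2}(D_m,\frac1m\sum_{t=1}^mD_t)$ converges in law to a pair of almost surely positive variables. Hence there are universal $c_1\in(0,1/7]$ and $m^*\ge c_1^{-2}$ such that, for $m\ge m^*$, both coordinates exceed $112c_1$ with probability at least $0.9$.

Suppose $m_1\ge m^*$. Take $x^\phi=1$, $b=c_1\sqrt{m_1}\ge1$ and $\sigma=b/(2\eta m_S)\le1$. Then $\mathcal E(x^\phi)\le2$. In the first epoch,

$$\xi_t=(1+\nu\chi_t)\varphi_i'(x_t)-\nu\chi_t\ge-\nu\chi_t,$$

so $x_{t+1}\le x_t+\eta\nu\chi_t+\eta\sigma$. Also $x_t\le1$ for all $t$, since the update is nondecreasing in $x_t$ and maps $1$ below $1$. Summing from the time at which $W$ attains its running maximum gives

$$x_t\le1-\eta\nu D_t+b.$$

Since $\eta\nu\ge1/28$, with probability at least $0.9$ both $x^1_{m_1}$ and $\tilde x^1$ are at most $-2b$. The iterates of epochs $2,\dots,S$ are then at most $-b$. Every snapshot up to $\tilde x^S$ has error at least $\sigma b=c_1^22^{-S}/\eta$.

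If $m_1<m^*$, the right side of (4) is already $\Omega(2^{-S})$. Choosing the better of the two examples proves the theorem. ∎

### 3.2 One example for all parameters: proof of Theorem 2

Write $x=(u,z_1,\dots,z_J)$. Set $a=J^{-1/2}$, $\delta_j=2^{-j}/36$ and $\sigma_j=4\varepsilon/(a\delta_j)$, and define

$$f_i(x)=\varphi_i\Big(u+a\sum_jz_j-2000\Big),\qquad\Psi(x)=100|u|+\sum_j\big(\sigma_j|z_j|+3\operatorname{dist}(z_j,[0,a])\big).$$

Start at $x^\phi=(3000,0)$. Then $x^*=0$, $F(x^*)=0$, $L_i=2\ell_i$ and $3\le\bar L<4$.

Under either sampling rule, the gradient estimate is $g\cdot(1,a,\dots,a)$ for a scalar $g\in[-2,3]$. The iterates therefore stay in $[0,3000]\times[0,a]^J$, and a step reads

$$u\leftarrow\max\{0,u-\eta(100+g)\},\qquad z_j\leftarrow\Pi_{[0,a]}(z_j-\eta ag-\eta\sigma_j),\tag{5}$$

where $\Pi$ denotes projection. Call a point *saturated* if $u\ge2001$ and *flat* if $u\le1999$. All the $\varphi_i'$ equal $1$ at saturated points and $0$ at flat points.

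*Uniform sampling.* In the first epoch the snapshot is saturated, so $g$ is a value of $\varphi_i'$ and is nonnegative. Hence $z$ stays at zero, and $u$ reaches zero within $30/\eta\le840\tau\le m_1$ steps. The average of $u$ over the epoch is at most $1500$, so $\tilde x^1$ is flat. In the second epoch $g=0$ and every iterate is $x^*$.

*Non-uniform sampling.* Put $T=10^{-5}/(J\varepsilon)$ and note that $\eta\le1$. If $\eta\le4^{-J}$, then $u\ge2999$ during the first $T$ steps, and we are done. Otherwise choose $j\le J$ with $4^{-j}<\eta\le4^{1-j}$. With $\delta=\delta_j$,

$$1296\,\delta^2\le\eta\le5184\,\delta^2.$$

Number the iterates consecutively across epochs, and let $T_s=m_1+\dots+m_s$, so that $T_s\ge2T_{s-1}+2$. By (5),

$$\min\{98\eta t,3000\}\le3000-u_t\le103\eta t.$$

The iterates averaged in $\tilde x^s$ have mean index between $T_s/2$ and $3T_s/4$. Therefore

$$\tfrac12\min\{98\eta T_s,3000\}\le3000-\tilde u^s\le78\eta T_s.$$

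These estimates have three consequences:

- All iterates from time $t_0=\lceil11/\eta\rceil$ on are flat.
- An epoch starting by time $12/\eta$ uses a saturated snapshot.
- An epoch starting after time $21/\eta$ uses a flat snapshot, and so has $g=0$ throughout.

Let $s$ be the last epoch starting by time $12/\eta$, and $s^*$ the last starting by time $21/\eta$. Both are deterministic. Since $T_{s+1}>24/\eta$, we have $s^*\in\{s,s+1\}$.

Each of $\tilde x^1,\dots,\tilde x^{s^*}$ includes in its average an iterate of index at most $22/\eta$, which has $u\ge1$. If such a snapshot is output by time $T$, its error is at least $100/T>\varepsilon$.

To treat later snapshots, define $\zeta_{t_0}=0$ and $\zeta_{t+1}=\Pi_{[0,2\delta]}(\zeta_t-\eta g_t)$. Projection onto an interval is monotone and nonexpansive, so induction in (5) gives

$$z_{j,t}\ge a\zeta_t-\eta\sigma_jt\qquad(t\ge t_0).\tag{6}$$

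We claim that $\Pr(\zeta_{T_{s^*}}\ge\delta)\ge1/5$.

For $t_0\le t<T_s$, equation (3) gives $g_t=-\nu\chi_t$. There are at least $\lfloor1/\eta\rfloor\ge1/(2\eta)$ such steps. A copy of $\zeta$ started at $\delta$ and driven by the same signs has a law symmetric about $\delta$. The two copies have merged once the unprojected walk has moved by $2\delta$ in either direction. If $2\delta\le\eta\nu$, this takes one step. Otherwise it takes $\lceil2\delta/(\eta\nu)\rceil^2\le64\delta^2/\eta^2$ steps in expectation. By Markov's inequality, the copies fail to merge with probability at most $128\delta^2/\eta<0.1$. Thus $\Pr(\zeta_{T_s}\ge\delta)\ge0.4$.

If $s^*=s+1$, condition on the first $s$ epochs. In epoch $s+1$, the value $g_t$ depends only on whether the sampled index is heavy or light, and it has mean zero. The increments are thus independent and symmetric. Comparison with a copy started at $\delta$ shows that $\zeta$ ends at or above $\delta$ with probability at least $1/2$ whenever it starts at or above $\delta$. This proves the claim.

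After epoch $s^*$, $\zeta$ is constant. Our constants give $\eta\sigma_jT\le a\delta/2$. By (6), on the event of the claim, every later snapshot output by time $T$ has error at least $\sigma_ja\delta/2=2\varepsilon$. ∎

### 3.3 Quadratic components: proof of Theorem 3

Translate $x^*$ to $0$, move the affine part of $f$ into $\Psi$, and subtract $F(x^*)$. The algorithm is unaffected. Now $f(x)=\frac12\|x\|_H^2=\frac12x^\top Hx$, the function $\Psi$ is minimized at $0$, and $F=\mathcal E$. An epoch with snapshot $\tilde x$ has the form

$$x_{t+1}=\operatorname{prox}_{\eta\Psi}\big(x_t-B_t(x_t-\tilde x)-\eta H\tilde x\big),\qquad\tilde x^+=\frac1m\sum_{t=1}^mx_t.\tag{7}$$

The matrices $B_t=\eta\nabla^2f_i/(np_i)$ are i.i.d., with $0\preceq B_t\preceq I$ and $\mathbb EB_t=\eta H\succ0$. The next lemma uses only these properties, and that the proximal map is nonexpansive and fixes $0$.

**Lemma 1.** *Fix $x_0$ and $\tilde x$ in (7), and let $c$ be the smallest eigenvalue of $\eta H$. For each $p\ge2$ there is a constant $C_p$, depending only on $p$ and $c$, with*

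$$(\mathbb E\|x_t\|^p)^{1/p}\le(1-c)^{t/p}\|x_0\|+C_p\|\tilde x\|.\tag{8}$$

*Let $0<\theta\le1/4$, $\|x_0\|\le m^\theta$ and $\|\tilde x\|\le R$. With probability at least $1-C'm^{-1/2}$, where $C'$ depends only on $c,\theta,R$,*

$$\max_{t\le m}\|x_t\|\le m^{2\theta},\qquad\|x_m\|\le m^{\theta/2},\qquad\|\tilde x^+-\mathbb E\tilde x^+\|\le m^{-1/4}.\tag{9}$$

*Proof.* For fixed $v$ we have $\|(I-B_t)v\|\le\|v\|$ and $\mathbb E\|(I-B_t)v\|^2\le(1-c)\|v\|^2$. Hence $\mathbb E\|(I-B_t)v\|^p\le(1-c)\|v\|^p$. Since $\|x_{t+1}\|\le\|(I-B_t)x_t\|+\|\tilde x\|$, Minkowski's inequality gives (8). Markov's inequality with $p=2/\theta$ and a union bound show that the first two bounds of (9) fail with probability $O(1/m)$.

Resampling $B_t$ changes $x_{t+1}$ by at most $\|x_t-\tilde x\|$. At each later step, the mean square of this change contracts by the factor $1-c$. The Efron–Stein inequality and (8) give

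$$\mathbb E\|\tilde x^+-\mathbb E\tilde x^+\|^2=O\Big(m^{-2}\sum_{t<m}\mathbb E\|x_t-\tilde x\|^2\Big)=O(1/m).$$

Chebyshev's inequality completes the proof. ∎

*Proof of Theorem 3.* Here $C$ may depend on the problem and on $\alpha$, but not on $s$. Define

$$\Delta_s=\mathbb EF(\tilde x^s),\qquad R_s=\mathbb E\|x^s_{m_s}\|^2,\qquad g_s=\tfrac12\mathbb E\|\tilde x^s-\tilde x^{s-1}\|_H^2.$$

Strong convexity gives $\mathbb E\|\tilde x^s\|^2\le C\Delta_s$. By (8), the iterates of epoch $s$ have second moments at most $C(R_{s-1}+\Delta_{s-1})$.

In epoch $s$, write $\xi_t=H\tilde x+v_t$ with $\eta v_t=B_t(x_t-\tilde x)$. For any point $x'$, optimality of the proximal step gives

$$\Psi(x_{t+1})-\Psi(x')+\langle\xi_t,x_{t+1}-x'\rangle\le\frac{\|x_t-x'\|^2-\|x_{t+1}-x'\|^2-\|x_{t+1}-x_t\|^2}{2\eta}.$$

Applying Young's inequality to $\langle v_t,x_t-x_{t+1}\rangle$, we obtain

$$\Psi(x_{t+1})-\Psi(x')+\langle\xi_t,x_t-x'\rangle\le\frac\eta2\|v_t\|^2+\langle H\tilde x,x_t-x_{t+1}\rangle+\frac{\|x_t-x'\|^2-\|x_{t+1}-x'\|^2}{2\eta}.$$

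This holds pathwise, so $x'$ may be random and may depend on later epochs. We average over $t$ and take expectations. Put

$$e_s(x')=m_s^{-1/2}(R_{s-1}+\Delta_{s-1}+\mathbb E\|x'\|^2).$$

The last two terms on the right telescope and contribute at most $Ce_s(x')$. The vectors $\xi_t-Hx_t$ are martingale differences, so by Cauchy–Schwarz, replacing $\xi_t$ by $Hx_t$ costs at most $Ce_s(x')$. Furthermore,

$$\langle Hx_t,x_t-x'\rangle=f(x_t)-f(x')+\tfrac12\|x_t-x'\|_H^2,\qquad\eta\,\mathbb E\|v_t\|^2\le\alpha\,\mathbb E\|x_t-\tilde x\|_H^2,$$

where the inequality uses $B_t\preceq\alpha I$. Shifting the index of the quadratic terms by one costs another $Ce_s(x')$. Hence

$$\mathbb E\,\frac1{m_s}\sum_{t=1}^{m_s}\Big[F(x_t)-F(x')+\tfrac12\|x_t-x'\|_H^2-\tfrac\alpha2\|x_t-\tilde x\|_H^2\Big]\le Ce_s(x').$$

The bracket is convex in $x_t$, so Jensen's inequality yields

$$\Delta_s-\mathbb EF(x')+\tfrac12\mathbb E\|\tilde x^s-x'\|_H^2\le\alpha g_s+Ce_s(x').\tag{10}$$

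Apply (10) to epoch $s$ with $x'=\tilde x^{s+1}$, and to epoch $s+1$ with $x'=\tilde x^s$. The function values cancel in the sum, leaving

$$(2-\alpha)g_{s+1}\le\alpha g_s+o(1)\,(g_{s+1}+\Delta_s+R_s+\Delta_{s-1}+R_{s-1})$$

as $s\to\infty$. Here we used $\mathbb E\|\tilde x^{s+1}\|^2\le C(g_{s+1}+\Delta_s)$. From (10) with $x'=0$, and from (8),

$$\Delta_s\le\alpha g_s+o(1)(\Delta_{s-1}+R_{s-1}),\qquad R_s\le C\Delta_{s-1}+o(1)R_{s-1}.$$

Together these give the entrywise inequality

$$\begin{pmatrix}g_{s+1}\\ \Delta_s\\ R_s\end{pmatrix}\le\left[\begin{pmatrix}\frac\alpha{2-\alpha}&0&0\\ \alpha&0&0\\0&C&0\end{pmatrix}+o(1)\right]\begin{pmatrix}g_s\\ \Delta_{s-1}\\ R_{s-1}\end{pmatrix}.$$

The limiting matrix is nonnegative with spectral radius $\alpha/(2-\alpha)$. The theorem follows by continuity of the spectral radius. ∎

### 3.4 The Lasso example: proof of Theorem 4

Our Lasso imitates the minimization of $\|u\|^2$ over a thin polyhedral cone containing two orthogonal vectors $b_1,b_2$. When the snapshot is near $b_1$, the stochastic steps perturb the iterate in directions for which the cone has room only if the coefficient of $b_2$ is positive. The next snapshot is then near $rb_2$, with $r^2=\alpha/(2-\alpha)$, and the two directions exchange roles.

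**Constants.** For $\mu\ge0$, let $r(\mu)$ be the positive root of

$$2r^2=\alpha\big(1+(r-\mu)^2\big).\tag{11}$$

Then $r(0)^2=\alpha/(2-\alpha)$. Put $r_-=\sqrt\rho$, $r_+=(1+r(0))/2$ and $\lambda=\sqrt\omega$. Fix $\mu_0\in(0,1/2]$ such that $r_-<r(\mu)<r_+$ and $r(\mu)-\mu\ge r(0)/2$ on $[0,\mu_0]$. Fix $\theta\in(0,1/4]$ with $4^\theta\max\{r_+,\lambda\}\le1$.

The construction has parameters $\gamma,N,\delta,q$. From now on, $C$ and the constants in $O(\cdot)$ depend only on $\alpha$. We write $o(1)$ for a deterministic bound that can be made arbitrarily small by choosing, **in this order**, $\gamma$ large, $N$ large, $\delta$ small, $q$ small, and the epoch length $m$ large. These bounds are uniform in time and over the initial points and snapshots considered.

**The data.** Split the coordinates of $\mathbb R^{2N}$ into two blocks of size $N$, with indicator vectors $b_1,b_2$. Let $\chi=b_1-b_2$, and let $e_j$ denote coordinate vectors. The matrix $G$ has $4N+2$ columns:

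$$\text{type 1: }\ b_1,\ \ b_1-\gamma\chi_je_j;\qquad\text{type 2: }\ b_2,\ \ b_2+\gamma\chi_je_j\qquad(1\le j\le2N).$$

Write $x=(u,z)\in\mathbb R^{2N}\times\mathbb R^{4N+2}$, so that $d=6N+2$. Define

$$Ax=Gz-\delta u,\qquad\beta=\frac{1-qd}{\|A\|_F^2},\qquad H=qI+\beta A^\top A,\qquad K=\{(u,z):z\ge0\}.$$

We take $qd\le1/2$, so $\beta$ is bounded below independently of $q$.

There are $n=2N+kd$ feature vectors. The *heavy* ones are the rows of $\sqrt{n\beta}\,A$. The *light* ones are $k$ copies of $\sqrt{nq/k}\,e_j$ for each $j\le d$. Then $\nabla^2f=H\succ0$ and $\bar L=\operatorname{tr}H=1$. Also $L\ge n/(4N)\ge k$, and $L_i/L\le4Nq$ for light $i$.

Take $\sigma=1$ and $x^*=(\mathbf 1,0)$. The features span $\mathbb R^d$, so we can choose labels with $\nabla f(x^*)=-\mathbf 1$. This makes $x^*$ the minimizer. Measure all points relative to $x^*$. For $x\in K$ with $\|x\|\le1$, the error is $\frac12\|x\|_H^2$. As long as $\|x_t\|+\|\tilde x\|\le\eta$, the soft-thresholding step is

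$$x_{t+1}=\Pi_K\big(x_t-B_t(x_t-\tilde x)-\eta H\tilde x\big).\tag{12}$$

We analyze (12), which is positively homogeneous and satisfies Lemma 1, and return to the Lasso at the end. Define

$$|x|_A^2=\frac{\beta\|Ax\|^2}{qN},\qquad|x|^2=\frac{\|x\|_H^2}{qN}=\frac{\|x\|^2}N+|x|_A^2.$$

For $l=1,2$, let $V_l\in K\cap\ker A$ have $u=b_l$, with $z$ placing mass $\delta$ on the column $b_l$. These two vectors are $H$-orthogonal, and $1\le|V_l|\le1+o(1)$.

**Lemma 2.** *Every $x=(u,z)\in K$ satisfies $\|Ax\|/\delta\le o(1)|x|$ and $\|z\|_1\le2\delta|x|$. Moreover, there are $\zeta_1,\zeta_2\ge0$ with*

$$|x-\zeta_1V_1-\zeta_2V_2|\le|x|_A+o(1)|x|.$$

*Proof.* The first claim follows from $\|Ax\|\le\sqrt{qN/\beta}\,|x|$. Let $\zeta_l$ be the total mass of $z/\delta$ on columns of type $l$. Since $u=Gz/\delta-Ax/\delta$,

$$\|u-\zeta_1b_1-\zeta_2b_2\|\le\gamma(\zeta_1+\zeta_2)+o(1)|x|.$$

Thus $(\sqrt{N/2}-\gamma)(\zeta_1+\zeta_2)\le(\sqrt N+o(1))|x|$, which gives $\zeta_1+\zeta_2\le2|x|$. It follows that $\|x-\zeta_1V_1-\zeta_2V_2\|\le C\gamma|x|$. Finally, $\gamma/\sqrt N=o(1)$ and $AV_l=0$. ∎

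The next three lemmas concern one epoch of (12) with

$$x_0\in K,\qquad\|x_0\|\le m^\theta,\qquad|\tilde x|\le2.\tag{13}$$

Write $\bar x=\mathbb E\tilde x^+$. In the proofs we run the recursion for one extra step when convenient.

**Lemma 3.** *For both methods, $|\bar x|_A\le o(1)(1+|\bar x|)$.*

*Proof.* The projection does not act on $u$, so

$$\mathbb E(u_{t+1}-u_t)=-\eta\,\mathbb E(qu_t-\beta\delta Ax_t).$$

Averaging over $1\le t\le m$ and using (8) shows that $q\bar u-\beta\delta A\bar x\to0$ as $m\to\infty$. Hence $|\bar x|_A\le\delta^{-1}\sqrt{q/\beta}\,|\bar x|+o(1)$. ∎

**Lemma 4.** *For SVRG++ with $\eta=1/(7L)$, we have $|\bar x|\le\frac12|\tilde x|_A+o(1)$.*

*Proof.* Here $B_t=\eta w_iw_i^\top\preceq I/7$. Separating heavy and light indices gives

$$\mathbb E\|B_t\tilde x\|^2\le\frac{\eta qN}7\big(|\tilde x|_A^2+4Nq|\tilde x|^2\big).$$

Since $\|x_{t+1}\|\le\|x_t-B_tx_t+(B_t-\eta H)\tilde x\|$, we get

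$$\mathbb E\|x_{t+1}\|^2\le\mathbb E\|x_t\|^2-\frac{\eta qN}7\Big(12\,\mathbb E|x_t|^2-2|\tilde x|_A^2-o(1)\Big).$$

Sum over $0\le t\le m$ and apply Jensen's inequality. ∎

**Lemma 5.** *For SVRG++NUS with $\eta=\alpha$, suppose $\tilde x=V_1+\mu V_2+v$ with $0\le\mu\le\mu_0$. Then*

$$|\bar x-r(\mu)V_2|\le C|v|+o(1).$$

*The same holds with $V_1$ and $V_2$ exchanged.*

*Proof.* The construction is symmetric in the blocks, so we prove the first statement. Now $B_t=\alpha P_t$, where $P_t$ is the orthogonal projector onto the sampled feature. We have $\mathbb EP_t=H$, and each coordinate direction is sampled with probability $q$. We build an explicit process near $rV_2$, where $r=r(\mu)$, and show that the iterates follow it.

*The comparison process.* Set

$$\kappa_1=\alpha,\qquad\kappa_2=\alpha(r-\mu),\qquad\ell_l=\lfloor\gamma\kappa_l/(\alpha r)\rfloor-1.$$

By (11), $\kappa_1^2+\kappa_2^2=2\alpha r^2$. Also

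$$\alpha r\le\gamma\kappa_l/\ell_l\le\alpha r+o(1).\tag{14}$$

For each block $l$, keep a list $j_{l,0},\dots,j_{l,\ell_l-1}$ of the last $\ell_l$ coordinates sampled from it, most recent first. Initialize the lists with independent uniform entries. At every fixed time their entries are then independent and uniform. Omitting the time index, let

$$\pi_l=\frac1{\ell_l}\sum_{i<\ell_l}e_{j_{l,i}},\qquad c=\sum_{l=1}^2\kappa_l\sum_{i<\ell_l}\Big(1-\frac i{\ell_l}\Big)e_{j_{l,i}}.$$

Then $\|c\|_1=\sum_l\kappa_l(\ell_l+1)/2\in[\gamma r-1,\gamma r]$.

Let $Z_t/\delta$ put mass $c_j/\gamma$ on the column $b_2+\gamma\chi_je_j$, and mass $r-\|c\|_1/\gamma\in[0,1/\gamma]$ on $b_2$. Put

$$U_t=GZ_t/\delta=rb_2+\sum_j\chi_jc_je_j,\qquad X_t=(U_t,Z_t).$$

Thus $X_t\in K\cap\ker A$, $\|Z_t\|_1\le\delta$ and $|X_t-rV_2|=o(1)$. If coordinate $j$ of block $l$ is sampled, then

$$U_{t+1}-U_t=\chi_j\kappa_l(e_j-\pi_l).\tag{15}$$

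All other samples leave $X_t$ unchanged.

Define the difference $D_t=x_t-X_t$ and the residual

$$W_t=X_t-X_{t+1}-\alpha P_t(X_t-\tilde x)-\alpha H\tilde x.$$

Since $X_{t+1}\in K$, we have $\|D_{t+1}\|\le\|(I-\alpha P_t)D_t+W_t\|$. Expanding the square and applying Young's inequality to $\langle P_tD_t,W_t\rangle$ gives

$$\mathbb E\|D_{t+1}\|^2\le\mathbb E\|D_t\|^2-\frac{\alpha qN}2\mathbb E|D_t|^2+2\,\mathbb E\langle D_t,W_t\rangle+3\,\mathbb E\|W_t\|^2.\tag{16}$$

*The second moment of the residual.* With $\hat x=V_1+\mu V_2\in\ker A$,

$$W_t=\big[X_t-X_{t+1}-\alpha P_t(X_t-\hat x)\big]-\alpha q\hat x+\alpha(P_t-H)v.$$

The last term has second moment at most $qN|v|^2$. The middle term has squared norm $O(q^2N)$.

The bracket vanishes for heavy samples. For light samples its $z$-part has norm $O(\delta)$. Its $u$-part vanishes unless a coordinate $j$ of some block $l$ is sampled, and then by (15) it equals $\chi_j(\kappa_l\pi_l-\alpha c_je_j)$. Since $\mathbb E\|\pi_l\|^2\le1/\ell_l+1/N$ and $\|c\|\le\gamma$, the bracket has second moment at most $CqN(\delta^2+1/\gamma+\gamma^2/N)$. Therefore

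$$\mathbb E\|W_t\|^2\le qN\big(2|v|^2+o(1)\big).\tag{17}$$

*The mean of the residual.* Given the past, $W_t$ has mean $\mathbb E_t(X_t-X_{t+1})-\alpha qX_t$. Its $z$-part has norm $O(qN\delta)$. By (15), its $u$-part is $qNh$, where

$$h=\kappa_1(\pi_1-b_1/N)-\kappa_2(\pi_2-b_2/N)-\alpha U_t/N.$$

We have $\|h\|\le C$. For $j$ in block $l$,

$$\langle h,b_1\rangle=O(\gamma/N),\qquad\langle h,b_2\rangle=-\alpha r+O(\gamma/N),\qquad\gamma\chi_jh_j=\gamma\kappa_l\pi_{l,j}+O(\gamma^2/N).$$

Let $I_t$ indicate that a list has a repeated entry. Then $\mathbb E(\gamma I_t)^2\le C\gamma^4/N=o(1)$. If $I_t=0$, then $\pi_{l,j}\le1/\ell_l$ for all $j$. By (14), every column $g$ of $G$ therefore satisfies $\langle h,g\rangle\le o(1)+\gamma I_t$. Writing $u_t=Gz_t/\delta-Ax_t/\delta$ and using Lemma 2, we get

$$\langle h,u_t\rangle\le(o(1)+2\gamma I_t)|x_t|.$$

On the other hand, $c_j>0$ implies $\pi_{l,j}\ge1/\ell_l$. By (14), $\langle h,b_2+\gamma\chi_je_j\rangle\ge-o(1)$ for these $j$. These columns carry all but at most $1/\gamma$ of the mass of $Z_t/\delta$, so

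$$\langle h,U_t\rangle\ge-o(1).$$

Finally, $|x_t|\le|D_t|+2$ and $\delta\|D_t\|\le\delta\sqrt N|D_t|=o(1)|D_t|$. Combining these estimates with Cauchy–Schwarz gives

$$\mathbb E\langle D_t,W_t\rangle\le qN\,o(1)\big(1+\mathbb E|D_t|^2\big).\tag{18}$$

*Conclusion.* Insert (17) and (18) into (16) and sum over $0\le t\le m$. Since $\|D_0\|^2\le2m^{2\theta}+CN$,

$$\frac1m\sum_{t=1}^m\mathbb E|D_t|^2\le C|v|^2+o(1).$$

The lemma follows from Jensen's inequality and $|X_t-rV_2|=o(1)$. ∎

*Proof of Theorem 4.* Run (12) from $V_1$. For each method we define a set of *admissible* snapshots. It contains $V_1$, and on the event (9) an epoch preserves it up to rescaling.

For SVRG++NUS, call $\tilde x$ admissible if it equals $V_1+\mu V_2+v$ or $V_2+\mu V_1+v$, with $0\le\mu\le\mu_0$ and $|v|\le v_0$. Here $v_0\in(0,1/4]$ is a small constant fixed before $\gamma$. Consider the first form. On (9), Lemmas 3 and 5 give

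$$|\tilde x^+-r(\mu)V_2|\le Cv_0+o(1),\qquad|\tilde x^+|_A=o(1).$$

By Lemma 2, $\tilde x^+=\zeta_1V_1+\zeta_2V_2+v'$ with $\zeta_1,\zeta_2\ge0$ and $|v'|=o(1)$. Hence $\zeta_1$ and $|\zeta_2-r(\mu)|$ are at most $Cv_0+o(1)$. For small enough $v_0$, it follows that $\zeta_2\in[r_-,r_+]$ and that $\tilde x^+/\zeta_2$ is admissible. The second form is symmetric.

For SVRG++, call $\tilde x$ admissible if $|\tilde x|\le|V_1|$ and $|\tilde x|_A\le\lambda$. On (9), Lemmas 3 and 4 give $|\tilde x^+|\le\lambda/2+o(1)$ and $|\tilde x^+|_A=o(1)$. Hence $\tilde x^+/\lambda$ is admissible.

In both cases the rescaled last iterate has norm at most $m^{\theta/2}/\min\{r_-,\lambda\}\le(2m)^\theta$ for large $m$. So (13) holds in the next epoch, and by homogeneity the argument repeats. By Lemma 1, the total failure probability is at most $C'\sum_sm_s^{-1/2}$, which is below $0.1$ for large $m_0$. On the remaining event, for all $s$,

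$$|\tilde x^s|\ge\tfrac12r_-^s|V_1|\quad\text{for SVRG++NUS},\qquad|\tilde x^s|\le\lambda^s|V_1|\quad\text{for SVRG++}.\tag{19}$$

On the same event, all iterates of epoch $s$ have norm at most

$$\max\{r_+,\lambda\}^{s-1}m_s^{2\theta}\le m_1^{2\theta}.$$

Take $x^\phi=x^*+bV_1$, with $b>0$ so small that $2bm_1^{2\theta}$ is below both step sizes. On this event the Lasso iterates then follow (12) at every step, and their error is $\frac12qN|\cdot|^2$. Squaring (19) proves both claims. ∎

## 4 Conclusions

Both terms in the guarantee of SVRG++NUS are necessary, and the guarantee fails for step sizes between $2/(3\bar L)$ and $1/\bar L$. A large $\tau$ does not by itself make non-uniform sampling preferable. It can turn an $O(n)$ computation into one of length nearly $1/\varepsilon$, whatever the initial epoch length and the step size up to $2/\bar L$. On a fixed Lasso it can worsen the exponent of convergence.

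These are worst-case results about specific algorithms, and they do not contradict the gains observed on benchmark data. Our Lasso is degenerate, in that the optimality conditions of its zero coordinates hold with equality, and it is started near its solution. We have not determined the largest step size for which (2) holds on all convex problems.
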